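# Isotone Optimal Solutions from One Compactness Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topkis's theorem concerns minimizing a submodular function with antitone differences over nonempty constraint sets that ascend with a parameter. If these sets are compact in a topology finer than the interval topology and the function is lower semicontinuous on them, then least and greatest optimal solutions exist and are isotone in the parameter. We prove this from one inequality and one use of the finite intersection property, without first showing that an optimal solution exists or that the optimal solutions form a lattice. The same inequality gives a short proof of the known version in which the constraint sets are complete lattices and the level sets are closed under suprema and infima of chains.

---

WE GIVE a short, self-contained proof of the theorem of Topkis [9] on isotone optimal solutions. The problems under study are

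$$\min f(x,t),\qquad x\in S_t, \tag{1}$$

one for each $t$ in a partially ordered set $T$. Write $S_t^*$ for the set of optimal solutions of (1). Under the hypotheses summarized above, Theorem 6.2 of [9] asserts that $S_t^*$ has a least and a greatest element and that both are isotone in $t$. Its companions, Theorems 6.1 and 6.3 of [9], compare the sets $S_t^*$ without any topological assumption. All three are proved below in their original generality.

The usual proof establishes properties of $S_t^*$ one after another: it is nonempty, it is compact, it is a sublattice, it has extreme elements, and it ascends with $t$. The present proof works with arbitrary feasible points instead. A feasible point for $t$ stays feasible, and costs no more, when it is replaced by its meet with an optimal solution for any $b\ge t$. Thus the requirements of being cheap and of lying below those solutions never conflict, and compactness provides a point that satisfies all of them.

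Section 1 states the hypotheses, and Section 2 contains the whole proof of Topkis's theorems. Section 3, which is not needed for that proof, treats the version without topology. Section 4 compares the arguments with earlier ones.

## 1. TERMINOLOGY AND STANDING HYPOTHESES

Throughout, $S$ is a lattice with meet $\wedge$ and join $\vee$, $T$ is a partially ordered set, each $S_t$ is a nonempty subset of $S$, and $f$ is real-valued on $S\times T$. The following hypotheses of [9] are always in force.

(A) $S_t$ is *ascending*: if $t\le b$, $x\in S_t$ and $y\in S_b$, then $x\wedge y\in S_t$ and $x\vee y\in S_b$.

(B) $f$ is *submodular* in $x$: $f(x\wedge y,t)+f(x\vee y,t)\le f(x,t)+f(y,t)$ for all $x,y\in S$ and $t\in T$.

(C) $f$ has *antitone differences*: $f(y,t)-f(w,t)\le f(y,b)-f(w,b)$ whenever $y\le w$ and $t\le b$.

The differences are *strictly antitone* if the inequality in (C) is strict for $y<w$ and $t<b$. A map $t\mapsto s_t$ is *isotone* if $t\le b$ implies $s_t\le s_b$.

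Taking $b=t$ in (A) shows that $S_t$ is a lattice under the operations of $S$. With $t$ fixed, the *level set* of $z\in S_t$ is

$$A_z=\{x\in S_t: f(x,t)\le f(z,t)\}.$$

The *interval topology* on $S_t$ is the coarsest topology in which the sets $\{x\in S_t:x\le y\}$ and $\{x\in S_t:x\ge y\}$ are closed. One may let $y$ range over $S$, which gives the *induced* interval topology, or only over $S_t$, which gives the *intrinsic* one. The wording of [9] admits both readings, and we treat both. No separation axiom is assumed.

Reversing the orders of both $S$ and $T$ preserves all of these hypotheses and preserves isotonicity. It exchanges meets with joins and least elements with greatest elements. We refer to this as *duality*.

## 2. LEAST AND GREATEST OPTIMAL SOLUTIONS

LEMMA 2.1. *Let $t\le b$, $x\in S_t$ and $y\in S_b$. If $f(y,b)\le f(x\vee y,b)$, and in particular if $y\in S_b^*$, then $x\wedge y\in S_t$ and $f(x\wedge y,t)\le f(x,t)$.*

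*Proof.* By (A), $x\wedge y\in S_t$ and $x\vee y\in S_b$. By (B) and then (C),

$$f(x\wedge y,t)-f(x,t)\le f(y,t)-f(x\vee y,t)\le f(y,b)-f(x\vee y,b)\le 0. \tag{2}$$

∎

The inequalities (2) are Topkis's. What matters here is that $x$ need not be optimal. This observation is also familiar in discrete optimization, where a map such as $x\mapsto x\wedge y$ that never raises the cost is called an improving mapping or an autarky; see Shekhovtsov [6] and Shekhovtsov and Hlaváč [7].

The first consequence comprises Theorems 6.1 and 6.3 of [9], with essentially their original proofs.

THEOREM 2.1. *If $t\le b$, $x\in S_t^*$ and $y\in S_b^*$, then $x\wedge y\in S_t^*$ and $x\vee y\in S_b^*$. If also $t<b$ and the differences are strictly antitone, then $x\le y$.*

*Proof.* Lemma 2.1 gives $x\wedge y\in S_t^*$, and duality gives $x\vee y\in S_b^*$. In the strict case, if $x\le y$ fails, then $y<x\vee y$. The middle inequality of (2) is then strict, contrary to the optimality of $x$. ∎

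The main result is Theorem 6.2 of [9]. Its proof does not use Theorem 2.1.

THEOREM 2.2. *In addition to (A)–(C), suppose that each $S_t$ is compact in a topology finer than the interval topology (induced or intrinsic), and that $f(\cdot,t)$ is lower semicontinuous on $S_t$. Then each $S_t^*$ has a least element $s_t$ and a greatest element $\bar s_t$, and both are isotone on $T$.*

*Proof.* By duality it suffices to treat $s_t$. Take first the induced reading. Fix $t$ and put $Y=\bigcup_{b\ge t}S_b^*$, which is not assumed to be nonempty. The sets

$$A_z\quad(z\in S_t)\qquad\text{and}\qquad B_y=\{x\in S_t:x\le y\}\quad(y\in Y)$$

are closed. Given finitely many of them, $A_{z_1},\dots,A_{z_m},B_{y_1},\dots,B_{y_n}$, pick $z\in S_t$ costing no more than any $z_i$. By $n$ applications of Lemma 2.1, the point

$$z\wedge y_1\wedge\cdots\wedge y_n$$

is in $S_t$ and costs no more than $z$. Hence it belongs to each of the given sets. By compactness, some point $s_t$ belongs to every $A_z$ and every $B_y$. That is, **$s_t$ is optimal for $t$ and lies below every optimal solution for every $b\ge t$.** The case $b=t$ says that $s_t$ is least in $S_t^*$. Since $t$ was arbitrary, each $s_b$ exists, and the case $y=s_b$ says that $s_t\le s_b$.

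For the intrinsic reading take $Y=S_t^*$, so that each $B_y$ is again closed. The same argument produces the least element $s_t$ of $S_t^*$. For $t\le b$, Lemma 2.1 gives $s_t\wedge s_b\in S_t^*$, and so

$$s_t\le s_t\wedge s_b\le s_b. \tag{3}$$

∎

## 3. A VERSION WITHOUT TOPOLOGY

Milgrom and Roberts [4] and Milgrom and Shannon [5] replaced the topological hypotheses by completeness and a condition on chains. The next result is known; see [5, Theorem A4] and Yu [12, Theorem 5.4]. Lemma 2.1 gives it a direct proof.

THEOREM 3.1. *In addition to (A)–(C), suppose that each $S_t$ is a complete lattice, and that each level set contains the supremum and the infimum in $S_t$ of each of its nonempty chains. Then each $S_t^*$ has a least and a greatest element, and both are isotone on $T$.*

*Proof.* Fix $t$, write $f(x)$ for $f(x,t)$, and let

$$M=\{y\in S_t: f(x\wedge y)\le f(x)\text{ for all }x\in S_t\}.$$

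Every level set $A_z$ meets $M$. Indeed, by Zorn's lemma $A_z$ has a maximal element $y$. For $x\in S_t$, the point $x\vee y$ either equals $y$ or lies outside $A_z$, so $f(y)\le f(x\vee y)$. Lemma 2.1 with $b=t$ now gives $y\in M$.

The set $M$ is closed under meets, since $f(x\wedge y\wedge y')\le f(x\wedge y)\le f(x)$ for $y,y'\in M$. It also contains the infimum of each nonempty chain $C\subseteq M$, since $x\wedge\inf C$ is the infimum of the chain $\{x\wedge c:c\in C\}\subseteq A_x$. By Zorn's lemma $M$ has a minimal element $s_t$, and closure under meets makes $s_t$ the least element of $M$.

Given $z\in S_t$, pick $y\in A_z\cap M$. Then

$$f(s_t)=f(y\wedge s_t)\le f(y)\le f(z),$$

so $s_t$ is optimal. Lemma 2.1 gives $S_t^*\subseteq M$, so $s_t$ is least in $S_t^*$. Isotonicity follows as in (3), and duality gives the greatest elements. ∎

The proofs of Theorems 2.2 and 3.1 use (B) and (C) only through Lemma 2.1 and its dual. The lemma in turn needs only the implications

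$$f(y,b)\le f(x\vee y,b)\ \Longrightarrow\ f(y,t)\le f(x\vee y,t)\ \Longrightarrow\ f(x\wedge y,t)\le f(x,t)$$

for $t\le b$. The first implication together with its dual is the single crossing property of [5] for $-f$, and the second together with its dual is quasisupermodularity of $-f$. Both proofs therefore apply unchanged under those weaker ordinal hypotheses.

## 4. RELATION TO EARLIER PROOFS

Topkis derives Theorem 2.2 from his Theorems 2.3, 4.1 and 6.1, the theorem that a lower semicontinuous function attains its minimum on a compact set, and Birkhoff's theorem [1, p. 250] that a lattice compact in its interval topology is complete. The simplest earlier proof known to us follows the same route, but replaces Birkhoff's theorem by the standard finite intersection argument behind it, applied to $S_t^*$. An argument of that kind appears, for example, in Yu [11, Theorem 2.11]. After (2), that proof has five steps:

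1. A compactness argument shows that $S_t^*$ is nonempty.
2. The set $S_t^*$ is closed, and hence compact.
3. It is closed under meets.
4. A second compactness argument gives it a least element.
5. The least elements for different parameters are compared.

Section 2 replaces these five steps by one finite intersection argument. In the intrinsic reading the one-line comparison (3) is also needed. No property of $S_t^*$ has to be established beforehand, and nothing is quoted beyond the definition of compactness. The earlier proof is already short, so the saving is modest in length. For Theorem 2.1 we claim no simplification.

The saving is larger for Theorem 3.1. Yu [12] points out that the proof in [5] relies on a false auxiliary statement. Her proof obtains existence from an increasing selection theorem of Kukushkin [3], applied to the level sets. It obtains the extreme elements from a lemma of Veinott [10], which she proves by induction on cardinality. That route also shows that the optimal solutions form a subcomplete sublattice, and in [13] it yields existence under weaker hypotheses. For the conclusion of Theorem 3.1, the proof in Section 3 needs neither tool and uses only Zorn's lemma. Its device of taking the least member of an auxiliary set follows the pattern of Perron's method and of Tarski's fixed-point proof [8].

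Related existence results are in Kukushkin [2] and in Veinott's unpublished notes [10]. We know those two works only through [12, 13], and cannot exclude that they contain similar arguments.
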